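# The Vapnik-Chervonenkis Dimension of Every Two-layer Threshold Network, to Leading Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-layer networks of linear threshold units with arbitrary connectivity. Suppose that $m$ connections leave the inputs, that first-layer unit $i$ reads $d_i$ inputs, and that $\mu_i$ first-layer units read exactly this set of inputs. Bartlett proved that the Vapnik-Chervonenkis dimension with real inputs is at least $m+1$. We show that it equals $(1+o(1))\Phi$, where

$$\Phi=\sum_i\Big(d_i\log_2\frac m{d_i}-\log_2\mu_i\Big),$$

uniformly over all architectures as $\Phi/m\to\infty$. When $\Phi/m$ is bounded, the dimension is $\Theta(m)$. Nothing is assumed about the fan-ins or about how the input sets overlap. The same formula holds for binary inputs, provided the fan-ins are at least polylogarithmic in the number of units.

## 1 INTRODUCTION

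How does the wiring of a neural network affect the number of examples needed to train it? In Valiant's model of learning [1], Blumer *et al.* [2] showed that this number is governed by the following quantity.

**Definition 1** *A class $H$ of $\{0,1\}$-valued functions* **shatters** *a finite set if every classification of that set is the restriction of a member of $H$. The* **VC-dimension** *$\mathrm{VCdim}(H)$ is the supremum of the sizes of the shattered sets.*

Baum and Haussler [3] proved an upper bound of $2W\log_2 eN$ for threshold networks with $W$ weights and $N$ units. Bartlett [4, Theorem 12] proved that every two-layer architecture with real inputs, and $m$ connections leaving those inputs, has VC-dimension at least $m+1$. He also suggested that his bounds for binary inputs should extend to networks with limited connectivity.

Later work showed that the logarithmic factor can be necessary. Maass [5] proved this for deeper networks. Sakurai [6] obtained the order $nk\log k$ for completely connected two-layer networks with $k$ first-layer units and a sufficiently large number $n$ of real inputs (see also [7, Chapter 6]). Csikós, Kupavskii and Mustafa [8] obtained this order for every $n\ge4$, using unions of halfspaces. Schmitt [9] proved an $\Omega(n\log n)$ bound for the class of nonoverlapping networks on $n$ inputs. These results concern particular families of architectures, and they leave a constant factor undetermined.

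In this paper we find the leading term, including its constant, for every two-layer architecture with real inputs whose VC-dimension is superlinear in $m$. Beyond the fan-ins, the answer depends only on which units read *identical* sets of inputs. For example, $k$ units of fan-in two give $(1+o(1))k\log_2k$ if they all read the same pair of inputs. They give $(2+o(1))k\log_2k$ if they read distinct pairs, however those pairs overlap.

The lower bound must turn almost all the information in a unit's hyperplane into labels, so it cannot afford the usual pairing of units into slabs. Instead, we displace many copies of one point set along a parabola. A single unit can then select points in one copy, while its other effects are the same on all copies and can be cancelled cheaply. The main difficulty is to make a good selection available for *every* classification.

Notation is fixed below. Section 2 develops three tools for constructing shattered sets. Sections 3 and 4 treat real and binary inputs, and Section 5 lists open questions.

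### 1.1 NOTATION

We write $\log=\log_2$ and $[n]=\{1,\dots,n\}$. A threshold unit outputs 1 if an affine function of its inputs is nonnegative, and 0 otherwise.

**Definition 2** *A* **two-layer architecture** *$A$ has $n$ inputs, $k\ge1$ first-layer threshold units and one output threshold unit. First-layer unit $i$ reads a nonempty set $S_i\subseteq[n]$, called its* **field**. *The output unit reads all first-layer units and a possibly empty set $S_0\subseteq[n]$. Put*

$$d_i=|S_i|,\qquad m=\sum_{i=0}^kd_i,\qquad \mu_i=|\{j\in[k]:S_j=S_i\}|,$$

$$\Phi=\sum_{i=1}^k\Big(d_i\log\frac m{d_i}-\log\mu_i\Big).$$

*The classes of functions computed on $\mathbb R^n$ and on $\{0,1\}^n$ are $T_{\mathbb R}(A)$ and $T_{\mathbb B}(A)$.*

Every term of $\Phi$ is nonnegative, since $\mu_id_i\le m$. For a set $I$ of first-layer units, $V(I)$ is the VC-dimension, with real inputs, of the network whose output unit reads only $I$. We put $V(\emptyset)=0$.

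Besides the Chernoff bounds, we use two published results.

* **Cover [10].** On $v\ge d$ points of $\mathbb R^d$, a threshold unit computes at most $2\sum_{j\le d}\binom{v-1}j\le2(ev/d)^d$ classifications.
* **McDiarmid [11].** If a function $f$ of independent random variables changes by at most $c_x$ when variable $x$ changes, then $\Pr(f\le\mathbb Ef-t)\le\exp(-2t^2/\sum c_x^2)$ for $t\ge0$.

In the constructions, $\delta\in(0,1/20)$ is fixed, $k\to\infty$, and $\ell=\log k$. The positive constants $c,C$, and those implicit in asymptotic notation, depend only on parameters declared fixed.

## 2 WINDOWS, TRACKS AND THE VC-DIMENSION

Our first tool plays the role of Bartlett's defining sets: it allows parts of a network to be treated separately.

**Lemma 3** *If $I_1,\dots,I_g$ are disjoint sets of first-layer units and $i_j\in I_j$, then $V(\bigcup_jI_j)\ge\sum_jV(I_j\setminus\{i_j\})$.*

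**Proof** It suffices to prove $V(I\cup I'\cup\{i\})\ge V(I)+V(I')$ for disjoint $I,I',\{i\}$. Take sets $X,X'$ shattered by finite families of networks on $I,I'$. Choose a vector with positive coordinates that is orthogonal to none of the nonzero first-layer weight vectors used. Translate $X'$ and its networks far along this vector.

Each unit of $I$ is then constant on $X'$, each unit of $I'$ is constant on $X$, and unit $i$ can separate $X$ from $X'$. Add the two weighted sums. The output threshold and the output weight of unit $i$ correct the two constant offsets. □

For the second tool, put

$$M=\lfloor k/\ell^3\rfloor,\qquad u=\lceil M/\ell^2\rceil,\qquad Q=\lceil\ell^{10}\rceil. \tag{1}$$

**Definition 4** *Let $|X|=M$. Let $\mathcal F$ be an indexed family of subsets $H\subseteq X$, each with a* **centre** *$\theta(H)\in\{Q+1,\dots,2Q\}$. Given* **digits** *$\tau\in[3Q]^X$, a* **window** *is a set*

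$$\{x\in H:|\tau_x-\theta(H)|\le R\},\qquad H\in\mathcal F,\quad R\in\{0,\dots,Q\}.$$

*For disjoint $Y,Z\subseteq X$ with $Y\neq\emptyset$, the* **score** *of a set $W$ is $|W\cap Y|-|W\cap Z|/\delta$, and*

$$K(Y,Z)=1+\frac{|Z|+\delta M}{|Y|}.$$

**Lemma 5** *Fix $\delta,d,\kappa$, and let $\ell/2\le F\le d\ell$. Suppose that*

1. *each point lies in exactly $\Delta\ge1$ members of $\mathcal F$ with each centre;*
2. *$|\mathcal F|\le Q\Delta M/\ell^7$, and each member has at most $\ell^8$ points;*
3. *for each $x$, two independent uniformly chosen members $H,H'$ containing $x$ satisfy*
$$\Pr(|H\cap H'|>1)\le k^{-\delta/3},\qquad\Pr(|H\cap H'|>\kappa)\le2^{-F}.$$

*Let $Y,Z$ be disjoint, with $|Y|\ge u$, and choose the digits independently and uniformly. For large $k$, some window has score at least $(1-7\delta)F/\log K(Y,Z)$, except with probability at most $\exp(-c|Y|/(\log\ell)^2)$.*

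**Proof** We use a change of measure and a truncated second moment to show that good windows are evenly spread. Many digits must therefore be altered to spoil them all.

Write $a=|Y|$, $K=K(Y,Z)$ and $s=(1-5\delta)F/\log K$. Then $1+\delta\le K\le3\ell^2$, so $s\to\infty$ and $s=O(\ell)$.

*Choosing a subfamily.* Put $\alpha_H=|H\cap Y|$ and $\beta_H=|H\cap Z|$. Condition 1 gives $\sum\alpha_H=Q\Delta a$ and $\sum\beta_H\le(K-1)Q\Delta a$. The members with $\beta_H>(1+\delta)(K-1)\alpha_H$ contribute at most a fraction $1/(1+\delta)$ of $\sum\alpha_H$. By Condition 2, those with $\alpha_H<\ell^4$ contribute at most a fraction $1/\ell$.

Divide $[\ell^4,\ell^8]$ into $O(\log\ell)$ intervals of ratio $1+\delta$. We obtain $\alpha_0\in[\ell^4,\ell^8]$ and $\mathcal G\subseteq\mathcal F$ such that

$$|\mathcal G|\ge\frac{cQ\Delta a}{\alpha_0\log\ell}, \tag{2}$$

and every $H\in\mathcal G$ has $\alpha_0\le\alpha_H\le(1+\delta)\alpha_0$ and $\beta_H\le(1+\delta)(K-1)\alpha_H$.

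Since $Qs/(K\alpha_0)\to\infty$ and $s/\alpha_0=O(\ell^{-3})$, we can choose $R\le Q$ with

$$p:=\frac{2R+1}{3Q}=(1+o(1))\frac s{K\alpha_0}.$$

Let $I_H$ be the set of digits within $R$ of $\theta(H)$, and let $W_H$ be the corresponding window.

*Weights.* For $H\in\mathcal G$ and $x\in H\cap(Y\cup Z)$, define a function $\varphi_{H,x}$ of $\tau_x$ as follows.

* If $x\in Y$, it equals $K$ on $I_H$ and $(1-Kp)/(1-p)$ elsewhere.
* If $x\in Z$, it equals $0$ on $I_H$ and $1/(1-p)$ elsewhere.

Each of these functions has mean 1 and values in $[0,K]$. Let $w_H=\prod_x\varphi_{H,x}$ if $(1-\delta)s\le|W_H\cap Y|\le(1+2\delta)s$, and let $w_H=0$ otherwise. If $w_H>0$, then $W_H$ misses $Z$ and has score at least $(1-\delta)s$.

Under the measure with density $\prod_x\varphi_{H,x}$, the variable $|W_H\cap Y|$ is binomial with parameters $\alpha_H$ and $Kp$. Chebyshev's inequality gives $\mathbb Ew_H=1-o(1)$. Moreover, if $w_H>0$ and $j=|W_H\cap Y|$, then

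$$\begin{aligned}\ln w_H&\le j\ln K-(\alpha_H-j)(K-1)p+\frac{\beta_Hp}{1-p}\\&\le j\ln K+(\delta+o(1))(K-1)\alpha_Hp+o(1)\\&\le(1+4\delta)s\ln K.\end{aligned}$$

The last step uses $K-1\le K\ln K$. Hence $w_H\le2^{(1-\delta)F}$.

*Loads.* For $x\in Y\cup Z$ and $v\in[3Q]$, let

$$\psi_x(v)=\frac1{Q\Delta}\sum_{H\in\mathcal G:\ x\in H,\ v\in I_H}w_H.$$

Put $c_x=K$ on $Y$ and $c_x=1$ on $Z$. The sum has at most $3pQ\Delta$ terms, and $\mathbb E[w_H\mid\tau_x]\le\varphi_{H,x}$. Thus $\mathbb E[\psi_x(v)\mid\tau_x]\le4pc_x$.

If $H\cap H'=\{x\}$, then $w_H$ and $w_{H'}$ are independent given $\tau_x$. For any pair, the product form gives $\mathbb E[w_Hw_{H'}]\le K^{|H\cap H'|}$, and the bound on $w_H$ gives $\mathbb E[w_Hw_{H'}]\le2^{(1-\delta)F}$. By Condition 3,

$$\mathbb E\,\mathrm{Var}(\psi_x(v)\mid\tau_x)\le k^{-\delta/3}K^\kappa+2^{-\delta F}\le k^{-\delta/4}.$$

With $\xi_x=\sum_v|\psi_x(v)-\mathbb E[\psi_x(v)\mid\tau_x]|$, it follows that

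$$\max_v\psi_x(v)\le4pc_x+\xi_x,\qquad\mathbb E\xi_x\le3Qk^{-\delta/8}.$$

*Concentration.* Let $\mathcal B$ be the set of digit vectors for which every window has score below $(1-2\delta)s$. It suffices to bound $\Pr(\mathcal B)$, and we may assume $\mathcal B\ne\emptyset$. Put

$$D(\tau)=\min_{\tau'\in\mathcal B}\ \sum_{x\in Y\cup Z:\ \tau_x\ne\tau'_x}c_x.$$

Pass from $\tau$ to a minimizing $\tau'$, keeping the weights $w_H(\tau)$ fixed. Every window of positive weight loses at least $\delta s$ in score. Changing the digit of $x$ lowers $(Q\Delta)^{-1}\sum_Hw_H\,\mathrm{score}(W_H)$ by at most $\delta^{-1}\max_v\psi_x(v)$. Therefore

$$\frac{\delta^2s}{Q\Delta}\sum_{H\in\mathcal G}w_H\le4pD(\tau)+\sum_x\xi_x.$$

By (2), the left side has expectation at least $cpKa/\log\ell\ge M/\ell^{O(1)}$. The term $\sum\mathbb E\xi_x$ is negligible in comparison, so $\mathbb ED\ge cKa/\log\ell$. Finally, $D$ vanishes on $\mathcal B$ and has bounded differences $c_x$, with $\sum c_x^2\le2K^2a$. McDiarmid's inequality completes the proof. □

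The third tool handles units of fan-in one, and binary inputs. It uses blocks of about $\log k$ points, each labelled by one unit's pattern, as in the constructions of Maass [5] and Sakurai [6]. Reading many patterns from nearly disjoint parts of a short string is an idea of Nisan and Wigderson [12].

**Definition 6** *Put $r=\lfloor\ell-3\log\ell\rfloor$ and $R=\lceil\ell^{7/2}\rceil$. Independently give each unit a uniform* **sign** *$\pm1$ and a uniform string $\sigma_i\in\{0,1\}^{[r]\times[R]}$. Make it a* **reserve** *unit with probability $\delta$, and a* **working** *unit otherwise.*

*A* **track** *for $\nu$ units is the lexicographically ordered set $[g]\times[r]$, where $g=\lfloor(1-5\delta)\nu\rfloor$, with a* **key** *$y(j,l)\in[R]$ at each point. The* **pattern** *of unit $i$ on block $\{j\}\times[r]$ is $l\mapsto\sigma_i(l,y(j,l))$.*

*The* **allowed functions** *of a working unit are $\mathbf 1[2j+\sigma_i(l,y(j,l))\ge w]$, and those of a reserve unit are $\mathbf 1[rj+l\ge w]$, for $w\in\mathbb R$.*

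In particular, a working unit can be 0 before a chosen block, follow its pattern on that block, and be 1 afterwards.

**Lemma 7** *If $\delta^2k\le\nu\le k$, there are keys for which the following holds with probability $1-o(1)$. Every $\{0,1\}$-valued function on the track is a sum of allowed functions, one for each unit, multiplied by the units' signs.*

**Proof** Put $f=\lfloor\delta\nu/(6\ell)\rfloor$, and let $a_{jj'}$ count the $l$ with $y(j,l)=y(j',l)$. Uniform random keys give $\mathbb E2^{a_{jj'}}=(1+1/R)^r$ for $j\ne j'$. We can therefore fix keys with

$$\Sigma:=\sum_{j,j'}(2^{a_{jj'}}-1)\le\nu2^r+2\nu^2r/R=o(f^2).$$

Prescribe patterns on $f$ blocks. The number of them matched by a given unit has mean $f2^{-r}$ and variance at most $2^{-2r}\Sigma$. So the unit matches none with probability at most $q=\Sigma/f^2=o(1)$. There are at most $2^\nu2^{rf}\le4^\nu$ prescriptions. Except with probability $8^\nu q^{\delta\nu}=o(1)$, each prescription is therefore missed entirely by fewer than $\delta\nu$ units. With probability $1-o(1)$, each sign also has at least $(1-2\delta)\nu/2$ working units and $\delta\nu/3$ reserve units.

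Process the blocks in order, keeping the sum correct on finished blocks and equal to a constant $t\in\{0,1\}$ on the rest. Initially $t=0$. If $t=0$, seek an unused positive working unit whose pattern is the required one. If $t=1$, seek an unused negative working unit with the complementary pattern. Such a unit finishes the block and flips $t$. If none exists, finish the block with at most $r+1$ reserve units, leaving $t$ unchanged.

Successful steps alternate in sign, so at least $\delta\nu$ working units of each sign are never used. These miss every pattern sought unsuccessfully with that sign. Hence fewer than $2f$ steps fail, and they need at most $2f(r+1)\le\delta\nu/3$ reserve units. Unused units are given the zero function. □

## 3 TWO LAYER NETWORKS WITH REAL INPUTS

**Theorem 8** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that every two-layer architecture $A$ satisfies*

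$$(1-\epsilon)\Phi-C_\epsilon m\ \le\ \mathrm{VCdim}(T_{\mathbb R}(A))\ \le\ \Phi+2m\log(10+\Phi/m)+9m.$$

Thus the VC-dimension is $(1+o(1))\Phi$ whenever $\Phi/m\to\infty$. When $\Phi=O(m)$, Bartlett's bound $m+1$ has the right order. Substituting in the definition of $\Phi$ gives the following special case.

**Corollary 9** *Suppose all $k$ first-layer units have fan-in $d$, there are $g$ distinct fields, each used $k/g$ times, and $S_0=\emptyset$. Then*

$$\mathrm{VCdim}(T_{\mathbb R}(A))=(1+o(1))\,k\big((d-1)\log k+\log g\big).$$

*This holds as $k\to\infty$, uniformly in $g$ and $d\ge2$. For $d=1$ it holds as $g\to\infty$.*

The next lemma contains the main construction. Its elongated grid is modelled on Elekes's point-line configuration [13].

**Lemma 10** *Fix $d\ge2$ and $\epsilon>0$. Let $I$ consist of $k$ units of fan-in $d$, with no field used more than $\mu\le k$ times. Suppose the inputs are divided into* **long** *and* **short** *ones, and each field contains exactly one long input. For large $k$,*

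$$V(I)\ge(1-\epsilon)kE,\qquad\text{where }E=d\log k-\log\mu.$$

*If all fields coincide, a set of this size can be shattered with fixed output weights and a fixed output threshold.*

**Proof** Note that $(d-1)\ell\le E\le d\ell$. Fix a small $\delta$, retain (1), and put

$$J=\lceil(\log\ell)^4\rceil,\quad q_j=(3Q)^{J-j+1},\quad G=13Q,\quad L_0=\lfloor\ell^5\rfloor,$$

$$T=q_1\lceil k^\delta\rceil,\quad N=\Big\lfloor\frac M{2q_1\ell^7}\Big\rfloor,\quad B=\Big\lfloor\frac N{2dTL_0G^{J+1}}\Big\rfloor,\quad\omega_j=dBG^{J+1-j}.$$

Since $G^J=k^{o(1)}$, we have $T=k^{\delta+o(1)}$, $N=k^{1-o(1)}$ and $B=k^{1-\delta-o(1)}$.

**Step 1: points and hyperplanes.** Draw $2M$ independent points $x\in\mathbb Z^n$. Their coordinates are independent, uniform on $[N]$ for long inputs and on $[T]$ for short inputs. Give each point independent uniform digits $\tau_1(x),\dots,\tau_J(x)\in[3Q]$.

Let $z$ be the long coordinate in the field of unit $i$, and let $t_1,\dots,t_{d-1}$ be its short coordinates in their natural order. For $\lambda\in\mathbb R^{d-1}$, write

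$$f_{i,\lambda}(x)=z-\sum_h\lambda_ht_h,\qquad\bar\lambda=\sum_h\lambda_h.$$

Consider a *copy* $\gamma\in[L_0]$, a *level* $j\in[J]$, a *prefix* $\pi\in[3Q]^{j-1}$ and a centre $\theta\in\{Q+1,\dots,2Q\}$. Their associated *slopes* are

$$\lambda\in(g+1/q_j,0,\dots,0)+[B]^{d-1},\qquad g=\gamma\omega_0+\sum_{h<j}\pi_h\omega_h+\theta\omega_j.$$

All entries of $\lambda$ are positive, and $g\le\bar\lambda\le g+dB\le N/T$. So $f_{i,\lambda}$ takes values $\chi\in q_j^{-1}\mathbb Z\cap(-N,N)$. Altogether there are at most $k^{d+2}$ tuples $(\gamma,j,\pi,\theta,i,\lambda,\chi)$. Each specifies a hyperplane $f_{i,\lambda}=\chi$.

Say that unit $i$ *isolates* $x$ if no other drawn point agrees with $x$ on $S_i$. Put $\kappa=\lceil(2d+5)/\delta\rceil$. The following hold with probability $1-o(1)$.

* **(P1)** At least $M$ points are each isolated by all but $k^{1-\delta/2}$ units.
* **(P2)** Two of the hyperplanes with different pairs $(S_i,\lambda)$ share at most $\kappa$ drawn points.
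* **(P3)** For each tuple, at most $\ell^8$ drawn points have prefix $\pi$ and satisfy $f_{i,\lambda}=\chi$.

For (P1), a given unit fails to isolate a given point with probability at most $2M/(NT)=k^{-\delta+o(1)}$. Apply Markov's inequality first to the units and then to the points.

For (P2), a random point lies on both hyperplanes with probability at most $1/(NT)$. Indeed, if the fields agree, subtracting the equations gives a nontrivial condition on the short coordinates, after which $z$ is determined. If the fields differ, the first equation has probability at most $1/N$, and the second involves a further independent coordinate. The union bound is $k^{2d+4}(2M/(NT))^\kappa=o(1)$.

For (P3), the equation determines $t_1$ modulo $q_j$, and then determines $z$ from the short coordinates. As $q_j$ divides $T$, the expected count is at most $2M/((3Q)^{j-1}q_jN)\le5\ell^7$. Apply the Chernoff bound and a union bound.

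Let $X$ consist of $M$ points as in (P1), chosen without reference to the digits.

**Step 2: marking.** For $x\in X$ and $\gamma\in[L_0]$, put

$$\zeta(x,\gamma)=\gamma\omega_0+\sum_{j=1}^J\tau_j(x)\omega_j.$$

Say that unit $i$ can *mark* $W\subseteq X$ in copy $\gamma$ if, for some $\lambda\in\mathbb R^{d-1}$, $\chi\in\mathbb R$ and $\rho\ge0$,

$$\{(x,\gamma'):f_{i,\lambda}(x)=\chi,\ |\zeta(x,\gamma')-\bar\lambda|\le\rho\}=W\times\{\gamma\}. \tag{3}$$

A unit that isolates $x$ can mark $\{x\}$ in any copy. To see this, take a generic $\lambda$ with $|\bar\lambda-\zeta(x,\gamma)|<\omega_0/4$, and take $\chi=f_{i,\lambda}(x)$ and $\rho=\omega_0/2$.

For a tuple from Step 1, give the centre $\theta$ to the set

$$H=\{x\in X:f_{i,\lambda}(x)=\chi,\ (\tau_1(x),\dots,\tau_{j-1}(x))=\pi\}. \tag{4}$$

Unit $i$ can mark, in copy $\gamma$, every window of $H$ with respect to the digits $\tau_j$. Indeed, both $\sum_{h>j}\tau_h(x)\omega_h$ and $\bar\lambda-g$ lie in $[0,\omega_j/4]$. Hence $(\zeta(x,\gamma')-\bar\lambda)/\omega_j$ is within $1/4$ of $\tau_j(x)-\theta+Gb$, for an integer $b$ that vanishes exactly when $\gamma'=\gamma$ and $x$ has prefix $\pi$. Since $|\tau_j(x)-\theta|\le2Q$, the choice $\rho=(R+1/2)\omega_j$ marks the window of radius $R\le Q$.

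**Step 3: a good mark always exists.** Call disjoint sets $Y,Z\subseteq X$ *admissible* if either $|Y|>\delta M$, or $|Y|\ge u$ and $Z=X\setminus Y$. Put $E_0=(1-9\delta)E$.

**Claim 1** *The points and digits can be chosen so that (P1) and the following hold. For every copy, every set $U$ of $u$ units and every admissible pair $(Y,Z)$, some unit of $U$ can mark, in that copy, a set of score at least $E_0/\log K(Y,Z)$.*

Condition on points satisfying (P1) and (P2), and fix $\gamma,U,Y,Z$. Let $\mathcal F_j$ be the family (4) for this copy, level $j$, and units in $U$. It depends only on digits below level $j$. We check Lemma 5, assuming (P3) at this level.

Condition 1 holds with $\Delta=uB^{d-1}$. Condition 2 follows from (P3) and

$$|\mathcal F_j|\le Q\Delta(3Q)^{j-1}\cdot2q_jN\le Q\Delta M/\ell^7.$$

For Condition 3, a uniform member containing $x$ is obtained by choosing $i,\theta,\lambda$ uniformly. If $i$ isolates $x$, any other given point has the same value of $f_{i,\lambda}$ with probability at most $1/B$. Therefore

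$$\Pr(|H\cap H'|>1)\le k^{1-\delta/2}/u+\ell^8/B\le k^{-\delta/3}.$$

By (P2), an intersection larger than $\kappa$ requires equal fields and equal slopes. This has probability at most

$$\frac{\mu}{uB^{d-1}}=2^{-E+\delta(d-1)\ell+o(\ell)}\le2^{-(1-2\delta)E}.$$

So Lemma 5 applies with $F=(1-2\delta)E$, and $(1-7\delta)F\ge E_0$.

Reveal the digits one level at a time. The probability that (P3) holds but all $J$ levels fail to supply the required window is at most

$$\exp(-cJ|Y|/(\log\ell)^2)\le\exp(-c|Y|(\log\ell)^2).$$

For each $a\ge u$, there are $\exp(O(a\log\ell))$ choices of $(\gamma,U,Y,Z)$ with $|Y|=a$. Indeed, there are at most $L_0(ek/u)^u$ choices of $(\gamma,U)$. The number of admissible pairs is at most $3^M$ if $a>\delta M$, and at most $(eM/a)^a$ otherwise. A union bound proves the claim.

**Step 4: covering a set.** Given $Y\subseteq X$, we cover it by marks in one copy, using a fresh unit each time from a pool that always retains at least $u$ unused units. Let $Y'$ be the part of $Y$ still uncovered.

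* While $|Y'|>\delta M$, apply Claim 1 to $(Y',X\setminus Y)$.
* Then, while $|Y'|\ge u$, apply it to $(Y',X\setminus Y')$.
* Finally, mark the remaining points singly. This is possible by (P1), since $u>k^{1-\delta/2}$.

The marks of the first two stages have positive score. So at most $\delta|Y|$ points outside $Y$ are covered, and none if $|Y|<u$.

Charge each mark of the first two stages equally to the points of $Y'$ that it covers. Each point is charged at most $(\log K)/E_0$, for the current value of $K$. With $b=(1+\delta)M-|Y|$, the first stage uses at most

$$\frac1{E_0}\int_0^{|Y|}\log(1+b/t)\,dt\le\frac{|Y|+b}{E_0}=\frac{(1+\delta)M}{E_0}$$

marks. The inequality holds because the integral is $|Y|+b$ times a binary entropy.

In the second stage $K\le2M/|Y'|$. It therefore uses at most $\Psi(\min(|Y|,\delta M))/E_0$ marks, where

$$\Psi(y)=\int_0^y\log(2M/t)\,dt=y\log(2eM/y).$$

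To represent $Y$ exactly, start with all labels 0 and proceed in rounds $r=0,\dots,r_*=\lceil2\log\ell\rceil$. Round $r$ covers the wrongly labelled points, and gives every covered point the label 1 if $r$ is even and 0 if $r$ is odd. By induction, there are at most $\delta^rM$ wrong points at the start of round $r$, and all of them need that round's label. Since $\delta^{r_*}M<u$, the last round leaves no errors.

Allocate the pools in advance. It suffices to give $\lceil((1+\delta)M+\Psi(\delta M))/E_0\rceil+2u$ units to round 0, and $\lceil\Psi(\delta^rM)/E_0\rceil+2u$ units to round $r\ge1$. Since $ur_*=o(M/E)$, one copy needs

$$k'=(1+\delta'+o(1))M/E$$

units, where $\delta'>0$ depends only on $\delta$ and tends to 0 with it. We serve $L=\lfloor(1-\delta)k/k'\rfloor$ copies by disjoint pools, leaving at least $\delta k$ spare units. Note that $L=\Theta(\ell^4)$, so $L\le L_0$.

**Step 5: the network.** For $x\in X$ and $\gamma\in[L]$, form a point $y(x,\gamma)$ from $x$ by subtracting $\eta\zeta(x,\gamma)^2$ from every long coordinate and $2\eta\zeta(x,\gamma)$ from every short coordinate. Here $\eta>0$ is small. Then

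$$f_{i,\lambda}(y(x,\gamma))-\chi-\eta(\bar\lambda^2-\rho^2)=f_{i,\lambda}(x)-\chi+\eta\big(\rho^2-(\zeta(x,\gamma)-\bar\lambda)^2\big).$$

Only finitely many marks are needed over all classifications. So, for small $\eta$, each mark (3) is realized by a single threshold unit whose output at $y(x,\gamma')$ is

$$\mathbf 1[f_{i,\lambda}(x)>\chi]+\mathbf 1[x\in W,\ \gamma'=\gamma]. \tag{5}$$

Given a classification of these $LM$ points, run Step 4 in each copy. Give the units of round $r$ output weight $(-k)^r$, and make unused units output 0. The weighted sum of the second terms of (5) is an integer. It is zero at a point never covered, and otherwise has the sign of the last round that covers the point. So it exceeds $1/2$ exactly at the points to be labelled 1.

The weighted sum of the first terms is a function $b(x)$, independent of the copy. We cancel it with spare units.

There are $M$ halfspaces, belonging to distinct spare units and with boundaries missing $X$, whose indicators form a basis of $\mathbb R^X$. To see this, suppose those chosen so far span a proper subspace, and choose $x$ whose indicator lies outside it. By (P1), some unused spare unit isolates $x$. That unit has two parallel halfspaces whose indicators on $X$ differ only at $x$, and one of them enlarges the span.

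For small $\eta$, these halfspaces take the same value at $y(x,\gamma)$ as at $x$. A linear combination of them therefore cancels $b$. With output threshold $1/2$, the network shatters $LM$ points. For small $\delta$ and large $k$, this is at least $(1-\epsilon)kE$.

Finally, suppose all fields coincide. Then every unit isolates every point of $X$. A pair of spare units with output weights $2^h$ and $-2^h$ can contribute $0$ or $\pm2^h$ at all copies of a chosen $x$, and 0 elsewhere. Since $b(x)$ is an integer with $|b(x)|\le k^{r_*+1}$, binary expansion cancels $b$ with $O(M\ell\log\ell)=o(k)$ spare units. All output weights are then fixed. □

We now remove the division into long and short inputs, and allow every fan-in.

**Lemma 11** *Let $0<\epsilon<1$.*

(a) *For each $d\ge1$ there is a $C$ such that any set $I$ of $k$ units of fan-in $d$, with no field used more than $\mu\in[k]$ times, has*
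$$V(I)\ge(1-\epsilon)k(d\log k-\log\mu)-Ck.$$

(b) *There are $D\ge2$ and $C$ such that, for all $d\ge D$, any set $I$ of $k$ units of fan-in at least $d$ has*
$$V(I)\ge(1-\epsilon)kd\log k-Ckd.$$

**Proof** We may assume that $k$ is large. Take $\delta$ small in terms of $\epsilon$.

(a) Suppose $d\ge2$. If each input is made long independently with probability $1/d$, a field has exactly one long input with probability $(1-1/d)^{d-1}>1/3$. So we can repeatedly remove a group satisfying the hypothesis of Lemma 10 and containing a third of the remaining units, until fewer than $\delta k$ remain. Each group has at least $\delta k/3$ units, so its value of $E$ is at least $d\log k-\log\mu-O(1)$. Apply Lemma 10 to each group less one unit, and add the results by Lemma 3.

Suppose $d=1$. If the fields are distinct, apply Lemma 7 with $\nu=k$. At track point $(j,l)$, give the input of unit $i$ the value $2j+\sigma_i(l,y(j,l))$ or $rj+l$, according as the unit is working or reserve. This shatters $(1-5\delta-o(1))k\log k$ points.

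For general $\mu$, the bound is trivial unless $k/\mu$ is large. List the units by field and deal them cyclically into $\mu$ groups. Each group has distinct fields and at least $\lfloor k/\mu\rfloor$ units. Apply the preceding case and Lemma 3.

(b) Keep exactly $d$ inputs of each unit. Restrict the input to $x=Pz$, where $z\in\mathbb R^d$ and $P$ is an $n\times d$ Vandermonde matrix with distinct nodes. Any $d$ rows of $P$ are independent, so every unit can compute every halfspace in $z$.

Fix a large $d'$, and form $\lfloor d/(d'+1)\rfloor$ disjoint blocks of $d'+1$ coordinates of $z$. Take the shattered set of Lemma 10 for $k$ units with a common field of size $d'$. Place a copy in each block, with last coordinate 1 and with zeros outside the block. Using threshold zero, each unit can compute independently chosen halfspaces on these copies. The output weights and threshold are fixed, so the union of the copies is shattered. It has at least

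$$(1-\delta)\lfloor d/(d'+1)\rfloor(d'-1)k\log k$$

points. Choose $d'$, and then $D$, large enough. □

For a set $\Gamma$ of first-layer units, put

$$m_\Gamma=\sum_{i\in\Gamma}d_i,\qquad\Phi_\Gamma=\sum_{i\in\Gamma}\Big(d_i\log\frac{m_\Gamma}{d_i}-\log\mu_i\Big).$$

**Lemma 12** *Fix $0<\epsilon<1$ and $D\ge2$. The first-layer units of any architecture can be partitioned into groups, with equal fields kept together, so that $\sum_\Gamma\Phi_\Gamma\ge(1-\epsilon)\Phi-Cm$ and each group satisfies one of the following.*

1. *Its units have a common fan-in $d\le D$, and their $\mu_i$ agree within a factor 2.*
2. *Its fan-ins exceed $D$ and agree within a factor $2^\epsilon$.*

**Proof** Group the units with $d_i\le D$ by $d_i$ and $j=\lfloor\log(m/(d_i\mu_i))\rfloor$. Group the others by $j=\lfloor\epsilon^{-1}\log(m/d_i)\rfloor$.

Let $h_\Gamma$ be the minimum over $\Gamma$ of $\log(m/d_i)-(\log\mu_i)/d_i$. Then $\sum m_\Gamma h_\Gamma\le\Phi$. Groups of the first kind have $h_\Gamma\ge j$. Groups of the second kind have $h_\Gamma\ge\epsilon j/2$, because $\mu_i\le m/d_i$. Hence $\sum_\Gamma2^{-\epsilon h_\Gamma}\le C$.

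Apply $x\log(1/x)\le x\log(1/q)+q\log e$ with $x=m_\Gamma/m$ and $q=2^{-\epsilon h_\Gamma}$. This gives

$$\Phi-\sum_\Gamma\Phi_\Gamma=\sum_\Gamma m_\Gamma\log\frac m{m_\Gamma}\le\epsilon\Phi+Cm.\qquad\square$$

**Proof (of Theorem 8)** For the lower bound, assume $\epsilon<1/3$. Set the direct weights to zero, take $D$ from Lemma 11(b), and apply Lemma 12.

A group of the first kind, with largest multiplicity $\mu$, has $\Phi_\Gamma\le|\Gamma|(d\log|\Gamma|-\log\mu+1)$. By concavity, a group of the second kind with least fan-in $d$ has

$$\Phi_\Gamma\le m_\Gamma\log|\Gamma|\le2^\epsilon|\Gamma|d\log|\Gamma|. \tag{6}$$

Removing one unit lowers the bounds of Lemma 11 by $O(m_\Gamma)$. So each group, less one unit, shatters at least $(1-2\epsilon)\Phi_\Gamma-Cm_\Gamma$ points. The constant depends only on $\epsilon$, since part (a) is used only for $d\le D$. Lemmas 3 and 12 give the lower bound $(1-3\epsilon)\Phi-Cm$. Now replace $\epsilon$ by $\epsilon/3$.

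The upper bound is the counting argument of [3], with the symmetry between units taken into account. Suppose $v\ge2m$ points are shattered. Up to complementation, a unit of fan-in $d$ computes at most $N_d=(ev/d)^d$ functions on them.

Complementing a unit, or permuting units with the same field, does not change the functions available to the output unit. So for a field used $\mu$ times we need only count multisets. Since $\mu\le m\le N_d$, there are at most $(2eN_d/\mu)^\mu$ of these. The output unit has $k+d_0\le m$ inputs, and hence

$$2^v\le2\Big(\frac{ev}m\Big)^m\prod_{i=1}^k\frac{2e}{\mu_i}\Big(\frac{ev}{d_i}\Big)^{d_i}.$$

With $t=v/m$, this gives $t\le\Phi/m+2\log t+7$. Since $2\log t\le t/2+3$, we have $t\le2\Phi/m+20$. Substituting this in the logarithm proves the bound. □

## 4 TWO LAYER NETWORKS WITH BINARY INPUTS

The following theorem gives the extension to limited connectivity suggested in [4], with the exact leading term, for networks whose fan-ins are not too small.

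**Theorem 13** *For two-layer architectures with $d_i\ge(\log k)^6$ for all $i\in[k]$, both bounds of Theorem 8 hold for $\mathrm{VCdim}(T_{\mathbb B}(A))$, with a suitable $C_\epsilon$. Moreover, $\mathrm{VCdim}(T_{\mathbb B}(A))\ge cm$ for an absolute constant $c>0$.*

Some condition on the fan-ins is necessary. A unit with $d$ binary inputs computes at most $2^{d^2+1}$ functions, so $k$ such units give VC-dimension $O(kd^2)$. This is $o(\Phi)$ when $2\le d=o(\log k)$.

**Proof** The upper bound follows by restriction. If $k$ is bounded, both lower bounds follow from $\Phi\le m\log(k+1)$ and $\mathrm{VCdim}\ge\max_{i\ge0}d_i\ge m/(k+1)$. Assume that $k$ is large.

Introduce $O(\ell^{9/2})$ *roles*: $\lceil\ell\rceil$ bits for a name, $\lceil\ell\rceil$ bits for a block number, and one role for each pair in $[\lceil\ell\rceil]\times[\lceil\ell^{7/2}\rceil]$. Independently give each input a uniformly chosen role with probability $\delta$, and otherwise call it *free*. A given field misses a given role with probability $\exp(-\Omega(\ell^{3/2}))$. By this and the Chernoff bound, we can fix an assignment in which every $S_i$, $i\in[k]$, contains every role and at least $(1-2\delta)d_i$ free inputs.

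Inputs with the same role always receive the same bit. The Hamming distance from a fixed name is an affine function of the name bits. A unit can therefore be made to output 0 on all points that do not carry a chosen name.

For the linear bound, take one point for each unit $i$ and each free input in $S_i$. The point carries the name $i$, and that input is its only free input equal to 1. Unit $i$ can classify its own points arbitrarily and vanish on the others. With an OR at the output, this shatters at least $(1-2\delta)(m-d_0)$ points. The output unit alone shatters $d_0$ points, so the VC-dimension is at least $m/3$.

For the sharp bound, apply Lemma 12 with $D=2$. All groups are of the second kind. Give each group its own name. Consider a group of $k'$ units with least fan-in $d$, where $k'$ is large, and keep $d'=\lceil(1-2\delta)d\rceil$ free inputs of each unit.

Assign the free inputs independently and uniformly to $\lceil d'/\delta\rceil$ classes, afresh for each group. A unit *sees* a class if it keeps an input from that class. Each unit sees at least $(1-\delta)d'$ classes in expectation, so fix an assignment with at least $(1-\delta)k'd'$ such incidences. Discard the classes seen by fewer than $\delta^2k'$ units. At least $(1-3\delta)k'd'$ incidences remain.

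For each remaining class, take the track of Lemma 7 for the units that see it, with $k'$ in place of $k$. Draw the signs, strings and reserve status once for the whole group. Each track satisfies the conclusion of Lemma 7 with probability $1-o(1)$. By linearity of expectation, for some outcome the successful tracks contain at least

$$(1-10\delta-o(1))\,k'd\log k' \tag{7}$$

points in total.

Encode a point $(j,l)$ of a track as follows. The free inputs of its class are 1, and the other free inputs are 0. The name bits identify the group, and the block bits encode $j-1$. Among the pair roles, only $(l,y(j,l))$ is 1.

Both $2j+\sigma_i(l,y(j,l))$ and $rj+l$ are affine functions of the role bits. Give each unit its appropriate function and a large threshold, and let it use one input from each class that it sees. The weight on that input selects any allowed function on the corresponding track, independently of the other tracks. The unit outputs 0 on tracks that it does not see, and the name bits switch it off on other groups.

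Take the signs as output weights and $1/2$ as output threshold. By Lemma 7, the union of all successful tracks of all groups is shattered. For small $\delta$, (6) and (7) show that each large group contributes at least $(1-2\epsilon)\Phi_\Gamma$ points. Groups of bounded size have $\Phi_\Gamma\le Cm_\Gamma$. Lemma 12 now gives the lower bound $(1-3\epsilon)\Phi-Cm$, and we replace $\epsilon$ by $\epsilon/3$. □

## 5 CONCLUSIONS

For two-layer threshold networks with real inputs, the VC-dimension is $\Theta(m)$ when $\Phi/m$ is bounded, and is $(1+o(1))\Phi$ when $\Phi/m\to\infty$. So the counting bound, corrected for interchangeable units, is asymptotically exact for every wiring with superlinear VC-dimension. The same is true for binary inputs and polylogarithmic or larger fan-in. As observed in [4], lower bounds for threshold networks carry over to sigmoid networks with the same architecture.

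We have not determined the second-order term, and we have made no attempt to optimize $C_\epsilon$. The exponent 6 in Theorem 13 is unlikely to be best possible. Our arguments also leave open a formula for binary inputs with arbitrary small fields, and for deeper networks with arbitrary connectivity.
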